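# On the Capacity of Interactive Private Information Retrieval from MDS-Coded Servers with a Quantum Set-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allaix *et al.* showed that one round of quantum answers from entangled servers at most doubles the asymptotic capacity of private information retrieval (PIR) from $[n,k]$ MDS-coded, non-colluding servers. We show that a second round can remove the cost of coding. In our model the user and all messages are classical, and the servers hold a trusted quantum state that is independent of the files. Secrecy is statistical and holds against $t$ colluding servers that may deviate arbitrarily. For $k+t\le n$ and $m\ge2$ files, the symmetric capacity is $1-t/n$, independently of $k$. Without server secrecy, the capacity has the same value if $k\ge 2t$ and tends to it as $m\to\infty$ otherwise. The scheme uses two rounds and no entanglement. For $k+t>n$ the capacity is $\Theta(1/m)$. If the quantum state is replaced by arbitrary correlated randomness, no number of rounds beats the Banawan–Ulukus capacity. For $k=n-1$ and $t=1$, the quantum gain therefore tends to $n-1$.

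## I. Introduction

Storage systems use erasure codes because they are cheaper than replication. For private information retrieval (PIR) [2], this saving is paid for in download. With $n$ replicated servers of which $t$ collude, the capacity tends to $1-t/n$ as the number of files grows [3], [4]. With an $[n,k]$ maximum distance separable (MDS) code it tends to $1-k/n$, even without collusion [5]. For coded and colluding servers, the star-product scheme has rate $1-(k+t-1)/n$ [6], and better schemes are known for few files [7], [8].

Quantum PIR (QPIR) with entangled servers and quantum answers recovers part of this loss [9], [10]. Allaix *et al.* [1] achieved the rate $\min\{1,2(n-k-t+1)/n\}$ for coded storage and proved it optimal within two classes of schemes. For $t=1$ they proved it asymptotically optimal among all one-round schemes. Later extensions such as [11] also draw their gain from superdense coding. For a single-parity code, the asymptotic rate thus rises only from $1/n$ to $2/n$.

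For replicated storage, additional rounds increase neither the classical capacity [12] nor the non-colluding QPIR capacity [9]. We show that coded storage behaves differently.

### A. Contributions

We keep the shared state of [1], restrict the answers to be classical, and allow interaction. For every linear MDS code with $k+t\le n$, we construct a two-round symmetric scheme whose rate tends to $1-t/n$. This exceeds the rate of [1] whenever $2k>n-t+2$. For ten servers and a single-parity code, the asymptotic rates are $0.1$ classically, $0.2$ in [1], and $0.9$ here.

We also prove converse bounds for any shared state and any number of rounds. They determine the capacity for all $n$, $k$ and $m$ when $t=1$, and they show that $k+t\le n$ is necessary for a positive asymptotic rate. Finally, we extend the classical converse of [5] to interactive schemes with correlated randomness. Table I summarizes the comparison.

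**Table I.** Capacities for $t=1$, $1<k<n$ and $m\ge2$ files.

| Set-up | Answers | Rounds | Capacity | Reference |
|---|---|---|---|---|
| none | classical | 1 | $\frac{1-k/n}{1-(k/n)^m}$ | [5] |
| quantum | quantum | 1 | $\min\{1,2(1-k/n)\}$ as $m\to\infty$ | [1] |
| classical | classical | any | $\frac{1-k/n}{1-(k/n)^m}$ | Theorem IV.3 |
| quantum | classical | $\ge2$ | $1-1/n$ | Corollary IV.2 |

Besides the second round, our model relaxes that of [1] in two ways. User secrecy relies on the shared state being prepared honestly. Secrecy against deviating servers also has an exponentially small error, although it is perfect against servers that follow the scheme. Our classical converse allows the same relaxations.

The closest earlier ideas come from single-server QPIR. The protocols of Le Gall [13] and Kerenidis *et al.* [14] use phase kickback, as we do, and are private against an honest server. Such protocols fail against a server that runs them on a superposition of databases [15], [16]. Aharonov *et al.* [17] suggested using a second server to rule out this attack. In our scheme the parity checks of the storage code play that role, although no other server need hold a copy of the data being checked.

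Our test uses conjugate coding [18] in the manner of certified deletion [19]. Its analysis combines quantum sampling [20] with the XOR extractor of [21]. The converse recursions follow [3], [5], [12], and the bound for $k+t>n$ adapts [15]–[17].

### B. Organization

Sections II and III give the notation and the model, and Section IV states the results. The scheme is in Section V and the converse proofs are in Section VI. Section VII lists open problems.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb F=\mathbb F_q$, and $\mathbf e_i$ is the $i$-th standard vector of $\mathbb F^m$. Logarithms are binary. For $0\le a\le1/2$, put $\omega(a)=a+h_2(a)$, where $h_2$ is the binary entropy.

If the laws of $(U,V)$ and $(U',V')$ are within total variation distance $\delta\le1/2$, then
$$|H(U|V)-H(U'|V')|\le\omega(\delta)\log|\mathcal U|, \tag{1}$$
where $\mathcal U$ is the alphabet of $U$. To see this, couple the pairs so that they differ with probability at most $\delta$, and condition on whether they differ.

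### B. Coded storage

The files $X^1,\dots,X^m\in\mathbb F^{\beta\times k}$ are independent and uniform, and each has $L=k\beta\log q$ bits. Every row, or *stripe*, is encoded with a fixed linear $[n,k]$ MDS code. Server $j$ stores the $m\times\beta$ matrix $Y_j$ whose $i$-th row $Y_j^i$ contains its symbols of file $i$. Sets used as subscripts select servers, and sets used as superscripts select files.

The contents of any $k$ servers are independent and uniform, and they determine the files. If $|T|=t\le n-k$, there are therefore scalars $\gamma_{T,s,j}$ such that
$$Y_s=\sum_{j\notin T}\gamma_{T,s,j}Y_j\qquad\text{for all }s\in[n]. \tag{2}$$

### C. Conjugate bases

Fix a nontrivial additive character $\chi$ of $\mathbb F$. A system of $d$ qudits has the computational basis $\{|a\rangle\}_{a\in\mathbb F^d}$ and the Fourier basis
$$|\hat a\rangle=q^{-d/2}\sum_{x\in\mathbb F^d}\chi(a\cdot x)|x\rangle .$$

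A *block* consists of a short register of $m$ qudits and a long register of $b$ qudits. For $y\in\mathbb F^{m\times b}$, define a unitary $U_y$ on a block by the first identity below:
$$U_y|p\rangle|r\rangle=|p-yr\rangle|r\rangle,\qquad U_y|\hat u\rangle|\hat z\rangle=|\hat u\rangle|\widehat{z+y^\top u}\rangle. \tag{3}$$
The second identity follows by expanding the Fourier states and substituting $p'=p-yr$.

## III. Notions of PIR

Throughout, $1\le k\le n$, $1\le t<n$ and $m\ge2$. The user wants $X^\iota$ and has private randomness $R$. An interactive scheme has the following parts.

**Set-up.** The servers share a state $\sigma$ on a finite-dimensional space $\mathcal H_1\otimes\dots\otimes\mathcal H_n$. It is independent of the files, of $\iota$ and of $R$. The user holds no part of it.

**Query.** In round $\nu$, server $j$ receives a classical query $Q_{\nu,j}$, computed from $\iota$, $R$ and the answers of earlier rounds.

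**Response.** Server $j$ applies to its memory a quantum instrument that depends on $Y_j$ and on its messages so far. It returns the classical outcome $A_{\nu,j}$, whose alphabet is fixed in advance. All links are private, and honest servers do not communicate with each other.

**Decoding.** The user estimates $X^\iota$ from $\iota$, $R$ and the list $A$ of all answers.

Let $D_T$ be the total length in bits of the answers of the servers in $T$, over all rounds, and let $D=D_{[n]}$. The *rate* is $L/D$. The *error* $\epsilon$ is the maximum over $\iota$ of the probability of wrong decoding when everyone follows the scheme.

The set-up is *classical* if the servers hold arbitrarily correlated random variables $S_1,\dots,S_n$ and server $j$ answers with functions of $S_j$, $Y_j$ and its queries. Local coins are included in $S_j$.

**Definition III.1 (Secrecy).** A scheme has *leakage at most $\delta$* if the following holds for every value of the files and every set $T$ of at most $t$ servers. For any joint quantum strategy of $T$, which may depend on the files, the final states of $T$ for any two indices are within trace distance $\delta$. These states include all received messages, and in particular any notice that the user aborts.

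A scheme is *symmetric* if, when everyone follows it, the law of $(R,A)$ given the files depends only on $X^\iota$.

**Definition III.2 (Capacity).** The capacity $C_m$ is the supremum of the limiting rates of sequences of schemes with $\epsilon,\delta\to0$. The number of stripes and the number of rounds are arbitrary. We write $C_m^{\rm s}$ for the capacity of symmetric schemes and $C_m^{\rm cl}$ for that of schemes with a classical set-up.

## IV. Main results

**Theorem IV.1 (Achievability).** Let $k+t\le n$. Let $\lambda$ be a positive integer, and let $b$ be a multiple of $k$ with $q^b\ge n$. For every linear $[n,k]$ MDS code there is a two-round, zero-error, symmetric scheme for files of $(n-t)b$ symbols with
$$\frac LD\ge\Big(1-\frac tn\Big)\frac{b}{b+4\lambda m(n-t)},\qquad \delta\le2\sqrt t\,2^{-\lambda/4}.$$
Its set-up is a mixture of product states. A coalition of at most $t$ servers that follows the scheme learns nothing about $\iota$.

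**Theorem IV.2 (Converse).**

(a) $C_m\le\dfrac{1-t/n}{1-(t/n)^m}$.

(b) $C_m^{\rm s}\le1-t/n$. If $k\ge2t$, then also $C_m\le1-t/n$.

(c) If $k+t>n$, then $C_m\le\dfrac{kt}{mn(k+t-n)}$.

Taking $\lambda=\lfloor\sqrt b\rfloor$ and $b\to\infty$ in Theorem IV.1 gives our first capacity result.

**Corollary IV.1 (Colluding servers).** If $k+t\le n$, then
$$C_m^{\rm s}=\lim_{m'\to\infty}C_{m'}=1-\frac tn\qquad\text{for every }m\ge2.$$
If moreover $k\ge2t$, then $C_m=1-t/n$ for every $m\ge2$.

For $t=1$, the two remaining values of $k$ are covered by known schemes. The scheme of [3] meets bound (a) when $k=1$. Downloading all files always has rate $1/m$, which meets bound (c) when $k=n$.

**Corollary IV.2 (No collusion).** For $t=1$ and every $m\ge2$,
$$C_m=\begin{cases}(1-1/n)/(1-n^{-m})&\text{if }k=1,\\ 1-1/n&\text{if }1<k<n,\\ 1/m&\text{if }k=n.\end{cases}$$

The next two statements show that, for $t<k\le n-t$ and many files, the rate $1-t/n$ needs both the quantum set-up and the second round.

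**Theorem IV.3 (Classical set-up).** We have
$$C_m^{\rm cl}\le\big(1+k/n+\dots+(k/n)^{m-1}\big)^{-1}.$$
For $t=1$ equality holds, because the one-round scheme of [5] has this rate.

**Proposition IV.1 (One round).** With any set-up, one-round schemes have limiting rate at most $1-k/n+1/m$.

Proposition IV.1 is the converse argument of [1] specialized to classical answers. We include it for completeness.

## V. Achievability

### A. The idea

Take the single-parity code and $t=1$, and let $\mu$ be a uniform mask. We want each server $s<n$ to send $\mu+Y_s^\top\mathbf e_\iota$ and server $n$ to send $\mu$.

It suffices that server $s$ holds $\mu+Y_s^\top u$ for a random vector $u$ that the user knows and the server does not. The user can then send the uniform query $\mathbf e_\iota-u$. By (3), the server obtains this value by applying $U_{Y_s}$ to the block $|\hat u\rangle|\hat\mu\rangle$.

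The server could cheat by reading $u$ from the short register. We therefore ask it to measure that register in the computational basis, which destroys $u$. To enforce this, we mix in blocks $|p\rangle|r\rangle$ on which the outcome must be $p-Y_sr$. By (2), the other servers can jointly predict this outcome. It has only $m$ symbols, however long the files are.

### B. Description of the scheme

**Targeted positions.** Put $g=n-t\ge k$ and $\beta=gb/k$. Divide the stripes into $g$ groups of size $b/k$. Assign to server $s\in[g]$ the groups $s,\dots,s+k-1$ modulo $g$, so that every stripe is assigned to exactly $k$ servers.

Let $Y_{j,s}$ be the $m\times b$ submatrix of $Y_j$ on the stripes assigned to $s$, and put $y_s=Y_{s,s}$. By the MDS property, the vectors $y_s^\top\mathbf e_\iota$ for $s\in[g]$ determine $X^\iota$.

**Mask code.** Identify $\mathbb F^b$ with $\mathbb F_{q^b}$, and let $\mathcal M\subset(\mathbb F^b)^n$ be a Reed–Solomon code of dimension $t$ over that field. Any $t$ coordinates of a uniform codeword are uniform and determine the codeword.

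**Set-up.** For each $(s,\ell)\in[g]\times[\lambda]$, draw independent uniform values
$$\theta\in\mathbb Z_2,\qquad u,p\in\mathbb F^m,\qquad z,r\in\mathbb F^b.$$
We omit their subscripts $(s,\ell)$ when these are clear. The values are distributed as follows.

- Server $s$ receives a pair of blocks numbered by $\mathbb Z_2$. Block $\theta$ is the *working block* $|\hat u\rangle|\hat z\rangle$. Block $\theta+1$ is the *test block* $|p\rangle|r\rangle$.
- Each of $\theta,u,p$ is split into $n$ uniform additive shares. Server $j$ receives the shares $\theta^{(j)},u^{(j)},p^{(j)}$.
- The vector $r$ is split into uniform additive shares $r^{(T)}$, one for each $t$-set $T\subset[n]$. Every server outside $T$ receives $r^{(T)}$. This is replicated secret sharing [22].

Finally, draw a uniform $\mu\in\mathcal M$. Server $j$ receives the key $\kappa_j=\mu_j-\sum_\ell z_{j,\ell}$ if $j\le g$, and $\kappa_j=\mu_j$ otherwise. The resulting state is a mixture of product states and does not depend on the files. It is used for one retrieval.

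**Protocol V.1.** The first query is empty.

1. **Measurement.** Each server $s\in[g]$ applies $U_{y_s}$ to each of its blocks. On block $a$ of pair $\ell$, it measures the short register in the computational basis, obtaining $c_{s,\ell,a}$. It measures the long register in the Fourier basis, obtaining $z'_{s,\ell,a}$.

2. **First response.** For each $(s,\ell)$, server $s$ sends $c_{s,\ell,0}$ and $c_{s,\ell,1}$. Every server $j$ sends $\theta^{(j)}$, $u^{(j)}$ and
$$w^{(j)}=p^{(j)}-\sum_{T\not\ni j}\gamma_{T,s,j}Y_{j,s}\,r^{(T)}.$$

3. **Test.** For each $(s,\ell)$, the user adds the shares to obtain $\theta$, $u$ and $w=\sum_jw^{(j)}$, and checks that $c_{s,\ell,\theta+1}=w$. If any check fails, the user aborts.

4. **Second query.** The user sends server $s\in[g]$ the bits $\theta_{s,1},\dots,\theta_{s,\lambda}$ and the vector
$$v_s=\mathbf e_\iota-\bar u_s,\qquad\text{where }\bar u_s=\sum_\ell u_{s,\ell}.$$

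5. **Second response.** Each server $j>g$ sends $B_j=\kappa_j$. Each server $s\le g$ sends
$$B_s=\kappa_s+\sum_\ell z'_{s,\ell,\theta_{s,\ell}}+y_s^\top v_s.$$

6. **Retrieval.** The user recovers $\mu$ from $B_{g+1},\dots,B_n$ and decodes $X^\iota$ from the vectors $B_s-\mu_s$, $s\in[g]$.

### C. Properties of the scheme

**Lemma V.1.** Protocol V.1 has zero error, is symmetric, and has the rate stated in Theorem IV.1.

*Proof.* By (2), $w=p-\sum_Ty_sr^{(T)}=p-y_sr$. By (3), this is the outcome on the short register of the test block, so all checks pass. On the working block, (3) gives $z'=z+y_s^\top u$. Hence
$$B_s=\mu_s+y_s^\top(\bar u_s+v_s)=\mu_s+y_s^\top\mathbf e_\iota\quad(s\le g),\qquad B_j=\mu_j\quad(j>g), \tag{4}$$
and decoding is correct.

Fix the files and $\mu$. The values $\theta^{(j)},u^{(j)},w^{(j)}$ are independent and uniform, because the shares $\theta^{(j)},u^{(j)},p^{(j)}$ are independent, uniform and independent of the $r^{(T)}$. The report on a test block equals $w$. The report on a working block is uniform and independent of the rest. Thus the law of the first response depends neither on the files nor on $\mu$. Together with (4), this proves symmetry.

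For each of the $g\lambda$ pairs, the first response contains at most $n(2m+1)+2m\le4nm$ symbols. The second response contains $nb$ symbols, and a file contains $gb$. This gives the rate. ∎

The next lemma shows that passing the test forces the servers to forget the vectors $\bar u_s$.

**Lemma V.2.** Fix the files and a set $G\subseteq[g]$. Suppose an adversary receives only the blocks of the servers in $G$. It reports vectors $c_{s,\ell,a}$ and keeps a quantum system $E$. It *passes* if $c_{s,\ell,\theta+1}=p-y_sr$ for all $(s,\ell)\in G\times[\lambda]$.

Let $\bar u=(\bar u_s)_{s\in G}$, and let $\boldsymbol\theta$ be the list of the bits of these pairs. Let $\rho$ be the subnormalized state of $(\bar u,\boldsymbol\theta,E)$ on the event of passing. Then there is a subnormalized state $\rho'$ of $(\boldsymbol\theta,E)$ such that
$$\|\rho-\pi\otimes\rho'\|_1\le2\sqrt{|G|\,2^{-\lambda/2}},$$
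where $\pi$ is the uniform state of $\bar u$.

*Proof.* *Step 1: postponing the choice of bases.* Replace each block by one half of a maximally entangled state, and give the other half to a referee. After the adversary reports, the referee draws $\boldsymbol\theta$. It measures its halves of the test blocks in the computational basis, obtaining $(p,r)$. It measures its halves of the working blocks in the complex conjugate of the Fourier basis, obtaining $(u,z)$. These measurements commute with the adversary's operation, so this experiment produces the same $\rho$.

By enlarging $E$, we may assume that it contains the report $c$ and that each $c$ leaves an unnormalized vector $\psi_c$ on the referee's systems and $E$. These vectors do not depend on $\boldsymbol\theta$, and $\sum_c\|\psi_c\|^2=1$.

*Step 2: sampling.* Fix $c$. In a computational basis vector of the referee, the *defect* of block $(s,\ell,a)$ with content $(p,r)$ is $p-y_sr-c_{s,\ell,a}$. Define two projectors on the referee's systems, both depending on $c$ and $\boldsymbol\theta$:

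- $P$ projects onto the basis vectors in which all test blocks have zero defect. It describes passing.
- $P'\le P$ requires in addition that, for every $s\in G$, fewer than $\lambda/2$ working blocks of $s$ have nonzero defect.

Fix a basis vector. It lies in the range of $P-P'$ only if, for some $s$, at least $\lambda/2$ pairs of $s$ contain a nonzero defect and all these pairs pass. Which pairs contain a nonzero defect does not depend on $\boldsymbol\theta$. Each of them passes with probability at most $1/2$, independently. Since the projectors are diagonal, a union bound over $s$ gives
$$\sum_c\mathbb E_{\boldsymbol\theta}\|(P-P')\psi_c\|^2\le\eta:=|G|\,2^{-\lambda/2}.$$

For any vectors $\phi,\phi'$ we have $\|\phi\phi^\dagger-\phi'\phi'^\dagger\|_1\le(\|\phi\|+\|\phi'\|)\|\phi-\phi'\|$. By the Cauchy–Schwarz inequality, replacing every $P\psi_c$ by $P'\psi_c$ changes $\rho$ by at most $2\sqrt\eta$ in trace norm.

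*Step 3: extraction.* It remains to show that $\bar u$ is uniform and independent of $(\boldsymbol\theta,E)$ after this replacement. Fix $c$ and $\boldsymbol\theta$. Let $M_{\bar u}$ be the referee's projector for the outcome $\bar u$, and put
$$\rho_{\bar u}=\operatorname{Tr}_{\rm ref}\big[P'M_{\bar u}P'\,\psi_c\psi_c^\dagger\big].$$

For $x=(x_s)_{s\in G}$ with $x_s\in\mathbb F^m$, consider $W_x=\sum_{\bar u}\chi(x\cdot\bar u)M_{\bar u}$. The conjugate Fourier vector with label $u$ is an eigenvector of the shift $|p\rangle\mapsto|p+x_s\rangle$ with eigenvalue $\chi(x_s\cdot u)$. Thus $W_x$ shifts the referee's short register by $x_s$ in every working block of $s$, and so adds $x_s$ to each of their defects.

If $x_s\ne0$, a basis vector in the range of $P'$ is mapped to one in which more than $\lambda/2$ working blocks of $s$ have nonzero defect. Hence $P'W_xP'=0$ for all $x\ne0$. All nontrivial Fourier coefficients of $\bar u\mapsto\rho_{\bar u}$ vanish, so this function is constant. ∎

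**Lemma V.3.** Protocol V.1 has leakage at most $2\sqrt t\,2^{-\lambda/4}$. It leaks nothing to a coalition of at most $t$ servers that follows it.

*Proof.* Fix the files and a coalition $T$. We may assume $|T|=t$. Put $G=T\cap[g]$.

The classical set-up data of $T$ are independent of all the tuples $(\theta,u,p,z,r)_{s,\ell}$. Indeed, $T$ lacks at least one share of each of $\theta,u,p$, it lacks $r^{(T)}$, and its keys are padded by the uniform vector $\mu_T$. Condition on these data.

The coalition can compute the shares that it is supposed to send. Its first response therefore amounts to the reports $c_{s,\ell,a}$ for $s\in G$, together with known offsets $\Delta\theta,\Delta u,\Delta w$ to the user's three sums for each pair. For $s\in G$, define
$$\tilde c_{s,\ell,a}=c_{s,\ell,a+\Delta\theta}-\Delta w .$$
The user's check on this pair is exactly $\tilde c_{s,\ell,\theta+1}=p-y_sr$, so Lemma V.2 applies to the reports $\tilde c$.

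The checks for $s\notin G$ depend only on the offsets and on the values and measurement outcomes of those pairs. The latter are independent of $\iota$ and of the pairs of $G$, so the coalition can simulate these checks itself.

Consequently, its final state can be produced, without using $\iota$, from the following: its memory $E$, the bits $\boldsymbol\theta$, the bit saying whether it passes, and, if it passes, the vectors $(\mathbf e_\iota-\bar u_s)_{s\in G}$. The failing branch does not depend on $\iota$. The passing branch would not depend on $\iota$ if $\rho$ were replaced by $\pi\otimes\rho'$. By the triangle inequality, the trace distance between the final states for two indices is at most $\|\rho-\pi\otimes\rho'\|_1\le2\sqrt t\,2^{-\lambda/4}$.

If the coalition follows Step 1, a working block leaves it only a uniform outcome $c$ and the vector $z+y_s^\top u$. These are independent of $u$, because $z$ is uniform. The vectors $v_s$ are then uniform and independent of everything else it holds. ∎

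Lemmas V.1 and V.3 prove Theorem IV.1.

## VI. Converse

Here $n$ and $m$ are fixed. We write $a\lesssim a'$ if $a\le a'+o(1)(D+L)$, where $o(1)$ depends only on $n,m,\epsilon,\delta$ and vanishes as $\epsilon,\delta\to0$.

For $J\subseteq[m]$, let $H_\iota(J)=H(A|R,X^J)$ in an honest run with index $\iota$. Clearly $H_\iota(\emptyset)\le D$, and Fano's inequality gives
$$L+H_\iota(J\cup\{\iota\})\lesssim H_\iota(J)\qquad(\iota\notin J). \tag{5}$$

### A. An entropy bound for interactive schemes

For a $t$-set $T$, let $V_T$ consist of all its queries and answers. Let $Z_{\nu,T}$ be the part of $V_T$ that precedes the answers $A_{\nu,T}$. Define
$$N_T=\sum_\nu H(A_{\nu,T}|Z_{\nu,T},Y_T),\qquad f_T(J)=I(V_T;Y_T|Y_T^J).$$
Let $N$ and $f(J)$ be their averages over all $t$-sets, evaluated in the run with index $2$.

**Lemma VI.1.** Let $d=\max\{1,\lfloor k/t\rfloor\}$. For all $\iota$ and $J$,
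$$N+d\,f(J)\ \lesssim\ H_\iota(J)\ \lesssim\ \frac nt\big(N+f(J)\big). \tag{6}$$

*Proof.* By secrecy, the laws of $(X,V_T)$ for two indices are within distance $\delta$. By (1), changing the index changes $N_T$ by at most $\omega(\delta)D$ and $f_T(J)$ by at most $\omega(\delta)mL$. It therefore suffices to prove both inequalities exactly, with all quantities evaluated at index $\iota$.

*Upper bound.* Expand $H_\iota(J)$ by rounds, and apply Han's inequality to the $n$ answers of each round. The variable $Z_{\nu,T}$ is a function of $R$ and the earlier answers, and $Y_T^J$ is a function of $X^J$. Hence
$$H_\iota(J)\le\frac nt\,\mathbb E_T\sum_\nu H(A_{\nu,T}|Z_{\nu,T},Y_T^J).$$
The inner sum equals $N_T+\sum_\nu I(A_{\nu,T};Y_T|Z_{\nu,T},Y_T^J)$. By the chain rule, this is at most $N_T+f_T(J)$.

*Lower bound.* Since $R$ is independent of the files,
$$H_\iota(J)=H(A|R,X)+I(A,R;X|X^J). \tag{7}$$

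Fix $R$, the files and a complete answer sequence $a$. These determine all queries. Composing the instruments of server $j$ along its query sequence gives an operator $0\le M_j\le I$ on $\mathcal H_j$, and
$$\Pr[A=a|R,X]=\operatorname{Tr}\Big[\sigma\bigotimes_{j}M_j\Big]\le\operatorname{Tr}\Big[\sigma_T\bigotimes_{j\in T}M_j\Big].$$
The right side is the probability that the servers in $T$ answer $a_T$ when fed these fixed queries. It factors as $\prod_\nu\Gamma_\nu(a_{\nu,T}|z_{\nu,T},y_T)$, where the conditional distributions $\Gamma_\nu$ depend only on $\sigma_T$ and the instruments of $T$. Cross-entropy is at least entropy, so
$$H(A|R,X)\ge\sum_\nu\mathbb E\big[-\log\Gamma_\nu(A_{\nu,T}|Z_{\nu,T},Y_T)\big]\ge N_T. \tag{8}$$

Next take disjoint $t$-sets $T_1,\dots,T_d$. If $d>1$, their union has at most $k$ servers, so the variables $Y_{T_i}$ are independent given $X^J$. Therefore
$$I(A,R;X|X^J)\ge\sum_{i=1}^dI(V_{T_i};Y_{T_i}|X^J)\ge\sum_{i=1}^df_{T_i}(J). \tag{9}$$
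The last step uses $H(Y_T|X^J)=H(Y_T|Y_T^J)$. Average (8) over $T$ and (9) over the choice of the sets, and substitute into (7). ∎

### B. Proof of Theorem IV.2(a) and (b)

Put $\alpha=t/n$. Lemma VI.1 gives $\alpha H_{\iota'}(J)\lesssim H_\iota(J)$ for all $\iota,\iota'$. With (5), this yields
$$L+\alpha H_{i+1}([i])\lesssim H_i([i-1])\quad(i<m),\qquad L\lesssim H_m([m-1]). \tag{10}$$
Iterating gives $L(1+\alpha+\dots+\alpha^{m-1})\lesssim D$, which proves (a).

For (b), we claim that under either hypothesis some $\iota\in\{1,2\}$ satisfies
$$f(\emptyset)\le d\,f(\{\iota\}). \tag{11}$$
By the chain rule, $f_T(\emptyset)=I(V_T;Y_T^1)+f_T(\{1\})$.

If the scheme is symmetric, the first term vanishes in the run with index $2$. Thus (11) holds with $\iota=1$.

If $k\ge2t$, then $d\ge2$. Independence of the files gives
$$I(V_T;Y_T^1)\le I(V_T;Y_T^1|Y_T^2)\le f_T(\{2\}).$$
Hence $f(\emptyset)\le f(\{1\})+f(\{2\})$, and (11) follows again.

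For this $\iota$, (6) and (11) give
$$\frac tnH_\iota(\emptyset)\lesssim N+f(\emptyset)\le N+d\,f(\{\iota\})\lesssim H_\iota(\{\iota\}).$$
By (5), $L\lesssim(1-t/n)H_\iota(\emptyset)\le(1-t/n)D$. ∎

### C. Proof of Theorem IV.2(c)

Put $h=k+t-n\ge1$. Choose a $t$-set $T$ with $D_T\le tD/n$, and a subset $T_0\subseteq T$ of size $h$. Let $W=Y_{[n]\setminus T}$ and $\xi^i=Y^i_{T_0}$. Together these are the contents of exactly $k$ servers. Thus $W,\xi^1,\dots,\xi^m$ are independent and uniform, and they determine the files. Each $\xi^i$ has $hL/k$ bits.

For a fixed value $w$ of $W$, consider the following strategy of $T$. It prepares a register $\Xi$ in the uniform superposition of all $\xi=(\xi^1,\dots,\xi^m)$. It then runs the honest algorithms coherently on the storage determined by $(w,\xi)$. It keeps all environments and a copy of every message in a system $E$. The storage of the other servers is the same for all $\xi$.

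Dilate the operations of the user and of the other servers to isometries. Let $B$ consist of their systems, their environments and a purification of $\sigma$. The final state for index $\iota$ is then a pure state $\psi_{w,\iota}$ on $\Xi EB$.

By secrecy, the reductions of $\psi_{w,1}$ and $\psi_{w,\iota}$ to $\Xi E$ are within trace distance $\delta$. By Uhlmann's theorem, an isometry on $B$ maps $\psi_{w,1}$ to within trace distance $\sqrt{2\delta}$ of $\psi_{w,\iota}$.

The register $\Xi$ acts only as a control. Measuring it and averaging over $w$ therefore reproduces an honest run on uniform files. It follows that, in the run with index $1$, any chosen $\xi^\iota$ can be guessed from $(W,B)$ with error at most $\epsilon'=\epsilon+\sqrt{2\delta}$. Independence, data processing and Fano's inequality give
$$I(\xi;B|W)\ge\sum_{\iota=1}^mI(\xi^\iota;B|W)\ge\big(1-\omega(\epsilon')\big)\frac{mhL}{k}.$$

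On the other hand, $I(\xi;B|W)$ is zero initially. It does not increase under local operations of either side or when a query is sent to $T$. A classical answer from $T$ increases it by at most the length of that answer. Hence $mhL/k\lesssim D_T\le tD/n$. ∎

### D. Proof of Theorem IV.3

Secrecy against $t$ servers implies secrecy against one, so let $t=1$ and $d=k$. In the definitions of this section, replace $R$ by $(R,S_1,\dots,S_n)$, and place $S_j$ at the start of $V_{\{j\}}$. Server $j$ can record $S_j$, so secrecy still applies to $(X,V_{\{j\}})$.

The answers of server $j$ are now functions of $Z_{\nu,\{j\}}$ and $Y_j$. Thus $N=0$, and the conclusion of (8) is trivial. The proof of (5) and the rest of the proof of Lemma VI.1 are unchanged, and we obtain
$$k\,f(J)\lesssim H_\iota(J)\lesssim n\,f(J).$$
Therefore (10) holds with $\alpha=k/n$, and iterating it proves the bound. ∎

### E. Proof of Proposition IV.1

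Let $K$ be the $k$ servers with the longest answers. Fano's inequality gives
$$L\lesssim(1-k/n)D+I(A_K;X^\iota|R).$$
The variables $Y_s$, $s\in K$, are independent. Given $R$ and $Y_{K\setminus\{s\}}$, the answers $A_{K\setminus\{s\}}$ come from measuring $\mathcal H_{K\setminus\{s\}}$. The chain rule and data processing therefore give
$$I(A_K;X^\iota|R)\le\sum_{s\in K}I(A_K;Y_s^\iota|Y_{K\setminus\{s\}},R)\le\sum_{s\in K}I(A_s\mathcal H_{K\setminus\{s\}};Y_s^\iota|Q_s).$$

For each fixed query, the sum of $I(A_s\mathcal H_{K\setminus\{s\}};Y_s^i)$ over $i\in[m]$ is at most $I(A_s;Y_s|\mathcal H_{K\setminus\{s\}})\le D_{\{s\}}$. The law of $Q_s$ changes by at most $\delta$ with the index. Averaging over $\iota$ gives $L\lesssim(1-k/n+1/m)D$. ∎

## VII. Conclusion

The dependence on $k$ in the one-round capacities of [1] is not inherent in coded storage. With a trusted quantum set-up, statistical secrecy and two classical rounds, every linear MDS code with $k+t\le n$ supports the asymptotic rate of replicated storage. No scheme with classical answers does better asymptotically.

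Three questions remain open. First, for $1<k<2t$ and $k+t\le n$, we determine $C_m$ only up to the factor $1-(t/n)^m$. Second, we do not know whether the rate $1-t/n$ can be approached on coded storage with exactly zero leakage against deviating servers. Third, our set-up distributes $\Theta(\log(1/\delta))$ qudits per retrieved symbol, and we have not determined how many are necessary.
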